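# A DICHOTOMY FOR SOLVING EQUILIBRIUM PROBLEMS ON THE UNIT SIMPLEX BY SUBPROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The 2-ray algorithm reaches an economic equilibrium through subproblems in which only some markets are cleared. We determine how large such subproblems must be before solving them at no cost makes the whole problem easy. Consider a Lipschitz excess demand function for a fixed number $n+1$ of goods, with prices bounded away from zero. Each of several auctioneers knows the excess demand functions of a fixed set of markets. The sets may overlap, and together they cover at least $n$ markets. If some auctioneer knows $n-1$ markets, an $\varepsilon$-equilibrium can be found by exchanging $O(\log^2(1/\varepsilon))$ bits. We prove that in every other case $\Omega(\varepsilon^{-(n-1)/2})$ bits are needed, even with randomization. Moreover, $\Omega(\varepsilon^{-1/2})$ bits are still needed when all subproblems with at most $n-2$ markets are strongly monotone. If $n\ge 3$ markets have one auctioneer each and the last market is left to Walras' law, the exact order is $\varepsilon^{-(n-1)}$.

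## 1. Introduction

This paper concerns the decomposition of the equilibrium problem

$$z(x)=0,\qquad x\in S^n, \tag{1.1}$$

where $S^n$ is the unit simplex of prices of $n+1$ goods and $z$ is a Lipschitz excess demand function. By Walras' law, $n$ of the equations are independent. The 2-ray algorithm of Doup and Talman (7), like those of Saigal (17) and Yamamoto (19) on $R^n$, works through subproblems formed by some of these equations. Its last stage follows a curve on which $n-1$ markets clear. We ask what such a decomposition can achieve at best. To this end, each subproblem is given to an auctioneer with unlimited computing power, and only the bits that pass between auctioneers are counted. The dimension is fixed and the required accuracy $\varepsilon$ tends to zero.

The local information needed by a price adjustment process was studied in Saari and Simon (16). Computing a fixed point from function values takes of the order of $\varepsilon^{-(n-1)}$ evaluations, see Hirsch, Papadimitriou and Vavasis (11), Chen and Deng (2) and, for randomized algorithms, Chen and Teng (3). These bounds do not apply when whole equations are known. Communication between two parties was considered in Roughgarden and Weinstein (15) and in Ganor, Karthik and Pálvölgyi (8), with lower bounds exponential in the dimension. The latter paper also gives a short protocol for Sperner's lemma when one party holds all labels but two. Closest to our lower bounds is the work of Hollender and Rubinstein (12). Starting from a problem in which each party lacks one part of the input, they obtain a bound polynomial in $1/\varepsilon$ for dividing a cake among four agents. They remark that their method also applies to certain two-dimensional fixed point problems.

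We classify all ways of distributing the equations of (1.1), overlapping or not. The problem is easy if one auctioneer knows $n-1$ markets, that is, enough to compute the last curve of the 2-ray process alone. This half is an adaptation of (8) and of Karchmer and Wigderson (13). The main result is the converse: in all other cases a power of $1/\varepsilon$ is needed, even if every subproblem that an auctioneer can formulate is strongly monotone.

The converse cannot be obtained by splitting the auctioneers into two camps. For instance, let $n=3$ and let three auctioneers know one market each. As soon as any two of them pool their knowledge, $O(\log^2(1/\varepsilon))$ bits suffice. We show that the three separately need of the order of $\varepsilon^{-2}$ bits.

The difficulty is to hide a network of paths in a system whose equations are written down by different parties, without creating false solutions. Instead of constructing the junctions of the network by hand, we show that they exist by computing a homotopy group of the complement of a subspace arrangement. To our knowledge this step is new. The representation of paths by tubes goes back to (11). The symmetry argument that ends the proof follows Raz and Wigderson (14), Göös and Pitassi (9) and Göös and Rubinstein (10).

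Section 2 states the model and the results, and section 3 gives the protocols. The network is embedded in section 4, and the lower bounds are derived in section 5. Section 6 discusses what remains open.

## 2. The problem and the results

Fix $n\ge2$ and $0<\delta<1/(n+1)$. Let

$$S=\{x\in S^n\mid x_i\ge\delta,\ i=1,\dots,n+1\},\qquad S_i=\{x\in S\mid x_i=\delta\}.$$

We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. Let $Z$ be the class of functions $z:S\to R^{n+1}$ such that

$$\|z(x)-z(x')\|\le\|x-x'\|,\qquad x^Tz(x)=0,\qquad z_i(x)>0\ \text{ on } S_i .$$

By Debreu (5), each of them is the excess demand on $S$ of an exchange economy. A point $x\in S$ is an *$\varepsilon$-equilibrium* if $\|z(x)\|\le\varepsilon$. The values $w_i(x)=x_iz_i(x)$ form a vector $w(x)$ in the $n$-dimensional space

$$H=\{u\in R^{n+1}\mid \textstyle\sum_i u_i=0\}.$$

Fix nonempty sets $M_1,\dots,M_k\subset\{1,\dots,n+1\}$ whose union has at least $n$ elements. Auctioneer $j$ knows the functions $z_i$, $i\in M_j$, exactly and on all of $S$. Constants may depend on $n$, $\delta$ and these sets, but not on $\varepsilon$.

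**Definition 2.1.** In a *protocol* the auctioneers announce bits to each other. The previous bits determine who speaks next, and the next bit is an arbitrary function of the previous bits and of what the speaker knows. The complete sequence determines a point of $S$. The *cost* is the largest possible number of bits. A deterministic protocol must always return an $\varepsilon$-equilibrium. A randomized protocol may use common random numbers, and must return an $\varepsilon$-equilibrium with probability at least $2/3$ for each $z$ in the class considered.

As in the 2-ray process, the subproblem for a set $J$ of markets is to clear these markets while the other prices are kept in given proportions. The next condition says that small subproblems obey a strong law of demand. In particular, each of them has at most one solution.

**Definition 2.2.** A function $z\in Z$ is *$t$-monotone* with modulus $\theta>0$ if

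$$\sum_{i\in J}\big(w_i(x')-w_i(x)\big)\log\frac{x_i'}{bx_i}\le-\theta\|x'-x\|^2$$

whenever $|J|\le t$, $x,x'\in S$, $b>0$ and $x_i'=bx_i$ for all $i\notin J$.

For $t=0$ this is no restriction.

**Theorem 2.3.**

1) If $|M_j|\ge n-1$ for some $j$, there is a deterministic protocol for $Z$ of cost $O(\log^2(1/\varepsilon))$.

2) If $|M_j|\le n-2$ for all $j$, every randomized protocol for $Z$ has cost $\Omega(\varepsilon^{-(n-1)/2})$. More generally, for $0\le t\le n-2$ there is a $\theta>0$ such that the cost is $\Omega(\varepsilon^{-(n-t-1)/2})$ on the $t$-monotone functions with modulus $\theta$.

**Theorem 2.4.**

1) There is always a deterministic protocol for $Z$ of cost $O(\varepsilon^{-(n-1)})$.

2) Let the sets $M_j$ be disjoint, each with at most $n-2$ elements. Suppose that they cover exactly $n$ markets, or that $n\ge5$. Then every randomized protocol for $Z$ has cost $\Omega(\varepsilon^{-(n-1)})$. More generally, for $0\le t\le n-3$ there is a $\theta>0$ such that the cost is $\Omega(\varepsilon^{-(n-t-1)})$ on the $t$-monotone functions with modulus $\theta$.

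These results also apply to a single algorithm that has access to $z$ through subroutines. A *call of size $p$* names $p$ markets and asks any question about their excess demand functions that can be answered in $O(\log(1/\varepsilon))$ bits. It may ask, for example, for a rounded solution of a subproblem, or for the rounded end point of an arbitrarily long path defined by these markets.

**Corollary 2.5.** Let $n\ge3$. An $\varepsilon$-equilibrium of any $z\in Z$ can be found with $O(\log(1/\varepsilon))$ calls of size at most $n-1$. With calls of size at most $n-2$, every randomized algorithm needs $\Omega(\varepsilon^{-(n-1)/2}/\log(1/\varepsilon))$ calls in the worst case, however the markets are chosen from call to call.

The first statement will be clear from section 3. The second is theorem 2.3 with one auctioneer for every set of $n-2$ markets.

## 3. The bisection protocols

The function $z_i$ is positive on $S_i$ and, by Walras' law, negative at the opposite vertex of $S$. It therefore vanishes somewhere, so $|z_i|\le1$, and $w$ has Lipschitz constant 2.

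Let $N$ be the least power of 2 with $N\ge 2n/(\delta\varepsilon)$. Identify $S$ affinely with $\{\xi\mid N\ge\xi_1\ge\dots\ge\xi_n\ge0\}$ and use the standard triangulation of the unit cubes. This divides $S$ into $N^n$ simplices of diameter at most $1/N$ in the maximum norm. If

$$0\le w_i(x)\le 2/N,\qquad i=1,\dots,n, \tag{3.1}$$

then $|w_{n+1}(x)|\le2n/N$, and $x$ is an $\varepsilon$-equilibrium.

For $p\le n$, let the label $l_p(x)$ be the least $i\le p$ with $z_i(x)<0$, and let it be $p+1$ if there is no such $i$. A label $i\le p$ does not occur on $S_i$. By Walras' law, the label $p+1$ does not occur on $S_{p+1}\cap\dots\cap S_{n+1}$.

*Proof of theorem 2.3, part 1* (compare (8) and (13)). We may assume that auctioneer 1 knows markets $1,\dots,n-1$ and that some auctioneer knows market $n$. Call an $(n-1)$-simplex complete if $l_{n-1}$ takes all values $1,\dots,n$ on its vertices. Each $n$-simplex has zero or two complete facets. A complete simplex in the boundary lies in $S_n$ or in $S_{n+1}$, and by Sperner's lemma the number in $S_n$ is odd. Hence some chain of adjacent complete simplices leads from $S_n$ to $S_{n+1}$. Auctioneer 1 computes such a chain.

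Let $x^0,\dots,x^m$, $m\le N^n$, be the vertices with label $n$ of its successive members. They satisfy (3.1) for $i<n$. Furthermore $w_n(x^0)>0$, while $w_n(x^m)<0$ because $w_{n+1}(x^m)>0$. Auctioneer 1 now bisects the sequence, each time announcing a vertex and being told the sign of $w_n$ there. After $O(n\log N)$ rounds of $O(n\log N)$ bits, an index $h$ with $w_n(x^h)\ge0>w_n(x^{h+1})$ is found. These two vertices belong to one simplex, so $x^h$ satisfies (3.1). ∎

*Proof of theorem 2.4, part 1* (the method of (2)). We may assume that markets $1,\dots,n$ are covered. The label $l_n$ of a given vertex then costs $n$ bits. In any union of $n$-simplices, the number of simplices carrying all $n+1$ labels has the same parity as the number of boundary facets with labels $1,\dots,n$. For $S$ this parity is odd.

Suppose it is odd for the part of $S$ in a dyadic cube of side $h$. Divide the cube into $2^n$ cubes and announce the $O(h^{n-1})$ labels on the boundaries of the resulting parts. These labels identify a part with odd parity. Summing over $h=N,N/2,\dots,1$, we find a simplex with all labels at cost $O(N^{n-1})$. Its vertex with label $n+1$ satisfies (3.1). ∎

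## 4. The embedding of a network

Let $E$ be a subspace of $H$ of dimension $d\ge2$, identified with $R^d$ through an orthonormal basis, and let $\Pi$ be the orthogonal projection of $H$ onto $E$. Let $D_1,\dots,D_k$, $k\ge 2$, be subspaces of $H$. Let $\Sigma\subset\{0,1\}^k$ be a set of *states*, containing the *empty state* $o=(1,\dots,1)$ and at least one other state.

**Rank assumption.** Either $d\ge3$ and $\sum_{j:\sigma_j=0}\Pi D_j$ has dimension at least 2 for every state $\sigma\ne o$, or $d=2$ and $\Pi D_j=E$ for all $j$.

Let $P$ be a finite set, whose elements we call links. An *assignment* $s\in\Sigma^P$ gives each link $e$ a state $s_e=(s_{e1},\dots,s_{ek})$. The link is *active* if $s_e\ne o$, and the set of active links is the *pattern* of $s$.

**Definition 4.1.** The vector space $V_P$ consists of all tuples $u=(u_0,(u_{ej}))$ with $u_0\in E$ and $u_{ej}\in D_j$ for $e\in P$ and $j=1,\dots,k$. For $s\in\Sigma^P$ and $A\subset\Sigma^P$ we put

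$$u[s]=u_0+\sum_{e\in P}\sum_{j=1}^k s_{ej}u_{ej},\qquad X(A)=\{u\in V_P\mid \Pi u[s]\ne0\text{ for all }s\in A\}. \tag{4.1}$$

By setting the remaining coordinates equal to zero, we regard $E$ and $V_{P'}$, $P'\subset P$, as subspaces of $V_P$. Every $X(A)$ is open and contains $E\setminus\{0\}$. Its base point is the vector $r=(1,\dots,1)$ of $E=R^d$.

The following lemma allows different patterns to be treated independently.

**Lemma 4.2.** Let $A$ be the union of nonempty sets $A_1,\dots,A_p\subset\Sigma^P$, such that assignments from different sets have different patterns. Then the inclusions induce an isomorphism of homotopy groups

$$\pi_{d-1}(X(A))\longrightarrow\prod_{i=1}^p\pi_{d-1}(X(A_i)).$$

*Proof.* First let $d\ge3$. Each subspace $W_s=\{u\mid\Pi u[s]=0\}$ has codimension $d$. Suppose that $s$ and $s'$ have different patterns, say $s_e=o\ne s'_e$. The linear map $u\mapsto\Pi(u[s]-u[s'])$ does not involve $u_0$, and its image contains $\sum_{j:s'_{ej}=0}\Pi D_j$. Hence

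$$\operatorname{codim}(W_s\cap W_{s'})\ge d+2. \tag{4.2}$$

By general position, the complement of finitely many subspaces of codimension at least $c$ is $(c-2)$-connected. All spaces in the statement are therefore $(d-2)$-connected. By the Hurewicz theorem we may replace $\pi_{d-1}$ by the homology group $H_{d-1}$.

Put $X'=X(A_1\cup\dots\cup A_{p-1})$ and $X''=X(A_p)$. Their intersection is $X(A)$. Their union is the complement of finitely many subspaces satisfying (4.2), so it is $d$-connected. In the Mayer–Vietoris sequence

$$H_d(X'\cup X'')\to H_{d-1}(X(A))\to H_{d-1}(X')\oplus H_{d-1}(X'')\to H_{d-1}(X'\cup X'')$$

the outer groups thus vanish. The result follows by induction on $p$.

For $d=2$ we use a classical theorem of Zariski, in the following form. If $q$ complex linear forms are such that any three or fewer are linearly independent, then their winding numbers give an isomorphism from the fundamental group of the complement of their kernels onto $\mathbb Z^q$. (A generic projective plane section is a union of lines with only double points, whose complement has an abelian fundamental group. See (6), chapter 4.)

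Identify $E$ with $\mathbb C$. Applying $\Pi$ to every entry of $u$ maps $V_P$ linearly onto $\mathbb C^{1+k|P|}$. So $X(A)$ is the product of a vector space and the complement of the hyperplanes

$$\zeta_0+\sum_{e,j}s_{ej}\zeta_{ej}=0,\qquad s\in A.$$

No three vertices of a cube are collinear, so the theorem applies. The winding numbers identify $\pi_1(X(A))$ with $\mathbb Z^A$, and likewise $\pi_1(X(A_i))$ with $\mathbb Z^{A_i}$. Since the $A_i$ partition $A$, the lemma follows. ∎

**Definition 4.3.** The *network* of size $N\ge2$ has nodes $\{1,\dots,N\}^d$ and *root* $r$. From each node to each node at Euclidean distance 1 there are two directed links, one red and one blue. The set of all links is $\mathcal L$. Under an assignment, a node is *balanced* if the number of active links leaving it minus the number entering it equals 1 in the case of the root, and 0 otherwise. The *cell* of a node $a\ne r$ is $Q_a=a+[0,1]^d$, and $Q_r=[-1,2]^d$.

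The cells have disjoint interiors. Define $G^0:E\to E$ by

$$G^0_i(\xi)=\max\{-1,\min\{1,\xi_i\}\},\qquad i=1,\dots,d.$$

This map equals $r$ on $[1,\infty)^d$, has degree 1 on the boundary of $Q_r$, and has norm at least 1 outside the interior of $Q_r$. Also $\xi^TG^0(\xi)\ge0$ for all $\xi$.

**Lemma 4.4.** There are constants $K,\gamma>0$, and for every $N$ a map $U:E\to V_{\mathcal L}$, such that for every $s\in\Sigma^{\mathcal L}$ the function $G_s(\xi)=U(\xi)[s]$ from $E$ to $H$ has the following properties:

1) $|G_s|\le K$, and $G_s$ has Lipschitz constant $K$ in the Euclidean norm;

2) $G_s=G^0$ outside the cells;

3) $|\Pi G_s(\xi)|\ge\gamma$, unless $\xi$ is interior to the cell of an unbalanced node.

*Proof.* We first treat a single link. Let $I=[0,1]^{d-1}$, and let $g:(I,\partial I)\to(E\setminus\{0\},r)$ have degree 1. Apply the surjectivity in lemma 4.2 to one link and the sets $\{o\}$ and $\Sigma\setminus\{o\}$. We obtain a map

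$$\varphi:(I,\partial I)\to(X(\Sigma),r)$$

which, relative to $\partial I$, is homotopic to the constant map within $X(\{o\})$ and to $g$ within $X(\Sigma\setminus\{o\})$. As $X(\Sigma)$ is open, $\varphi$ can be taken piecewise linear.

The cells of two neighbouring nodes meet in a unit cube of dimension $d-1$. In its relative interior choose four disjoint closed cubes of that dimension, one *port* for each of the four links between the nodes. Parametrize each port affinely by $I$, with the boundary orientation of the cell that the link enters. Make these choices invariant under translation.

On the port of $e$, let $U$ be $\varphi$, with values in $V_{\{e\}}$. At all other points that are not interior to a cell, let $U=G^0$. The two definitions agree on the boundaries of the ports, where both equal $r$.

It remains to fill in the cell of a node $a$. Let $P$ be the set of links at $a$. On $\partial Q_a$ the map $U$ takes values in $X(\Sigma^P)$. Let $A\subset\Sigma^P$ be the set of assignments that balance $a$, and divide it according to pattern into $A_1,\dots,A_p$.

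Fix $i$. If $e$ is active in the pattern of $A_i$, the subset $X(\Sigma\setminus\{o\})$ of $V_{\{e\}}$ lies in $X(A_i)$. If it is not, the subset $X(\{o\})$ does. We can therefore apply the two homotopies port by port without leaving $X(A_i)$. They deform $U|_{\partial Q_a}$ into a map to $E\setminus\{0\}$ that equals $g$ on the active ports and $G^0$ elsewhere. The degree of this map is

$$\deg(G^0|_{\partial Q_a})+\#\{\text{active links entering }a\}-\#\{\text{active links leaving }a\},$$

which is zero because $a$ is balanced. So $U|_{\partial Q_a}$ is null-homotopic in every $X(A_i)$. By the injectivity in lemma 4.2 it is null-homotopic in $X(A)$, and hence it extends to a continuous map from $Q_a$ to $X(A)$. The boundary values are piecewise linear and $X(A)$ is open, so the extension can be taken piecewise linear as well.

Up to translation there is a bounded number of different cells with their ports, independently of $N$. We use the same extension for translates, which gives a uniform constant $K$ in property 1. Property 2 holds by construction. Property 3 follows because $\varphi(I)$ is a compact subset of $X(\Sigma)$, each of the finitely many extensions has compact image in its $X(A)$, and $|G^0|\ge1$ wherever $G^0$ is used. ∎

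## 5. The lower bounds

We reduce from the *unique intersection problem*. Its input is a list of states $\sigma_1,\dots,\sigma_m\in\Sigma$, at most one of which equals $o$, and $k$ parties must decide whether $o$ occurs. We call $(\sigma_{1j},\dots,\sigma_{mj})$ column $j$. For fixed $k\ge2$, common random numbers and error probability $1/3$, the following bounds are known.

*Case A.* If $\Sigma=\{0,1\}^k$ and party $j$ knows all columns except column $j$, then $\Omega(\sqrt m)$ bits are needed (Sherstov (18)).

*Case B.* If $\Sigma$ consists of $o$, the zero vector and the $k$ unit vectors, and party $j$ knows only column $j$, then $\Omega(m)$ bits are needed (Bar-Yossef, Jayram, Kumar and Sivakumar (1)).

Case A will give theorem 2.3. Here we take $t\le n-2$ and

$$D_j=\{u\in H\mid u_i=0\text{ for }i\in M_j\},$$

which has dimension $n-|M_j|\ge2$. Case B will give theorem 2.4. Here we take $t\le n-3$ and

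$$D_j=\{u\in H\mid u_i=0\text{ for }i\in M_l,\ l\ne j\},$$

and we assume for the moment that

$$\dim\sum_{l\ne j}D_l\ge2,\qquad j=1,\dots,k. \tag{5.1}$$

Put $d=n-t$. For a set $J$ of markets, let $H_J$ be the orthogonal projection onto $H$ of the space of vectors supported on $J$. A generic $d$-dimensional subspace $E$ of $H$ satisfies $E\cap H_J=\{0\}$ whenever $|J|\le t$, and $\dim\Pi D=\min\{d,\dim D\}$ for each sum $D$ of spaces $D_j$. Fix such an $E$. The rank assumption then holds in both cases. Moreover, for some $\tau\in(0,1/2]$,

$$|h|^2-|\Pi h|^2\ge2\tau|h|^2\qquad\text{for }h\in H_J,\ |J|\le t. \tag{5.2}$$

We now turn the functions $G_s$ into excess demand functions.

**Lemma 5.1.** There are constants $c,\theta>0$ such that for every $N$ there are a map $\xi:S\to E$ and functions $z^s\in Z$, $s\in\Sigma^{\mathcal L}$, with the following properties:

1) $z^s$ is $t$-monotone with modulus $\theta$;

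2) $\|z^s(x)\|\ge c/N$, unless $\xi(x)$ is interior to the cell of an unbalanced node;

3) the functions $z^s_i$, $i\in M_j$, depend on $s$ only through the bits $s_{el}$ with $l\ne j$ in case A, and only through the bits $s_{ej}$ in case B.

*Proof.* Let $y(x)$ be the orthogonal projection of $(\log x_1,\dots,\log x_{n+1})$ onto $H$. On $S$ this map is Lipschitz and has a Lipschitz inverse. On $S_i$, the coordinate $x_i$ is minimal and not all coordinates are equal. By compactness there is a $\rho>0$ with $y_i(x)\le-2\rho$ on $S_i$ for all $i$.

Let $B$ be the closed ball of radius $\rho$ about zero in $E$, and let $\beta(y)$ be the point of $B$ nearest to $y$. Note that $\beta(y)=\beta(\Pi y)$. Put $\lambda=(N+1)\sqrt d/\rho$, so that all cells lie in $\lambda B$, and put $\eta=\tau/K$. Define

$$\Phi(y)=y-\beta(y)+\frac\eta\lambda\,G_s(\lambda\Pi y),\qquad z^s_i(x)=-\kappa\,\frac{\Phi_i(y(x))}{x_i},\qquad \xi(x)=\lambda\Pi y(x).$$

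The map $\Phi$ is bounded and Lipschitz on $y(S)$, uniformly in $N$ and $s$. A small constant $\kappa>0$ therefore gives $z^s$ Lipschitz constant 1. Walras' law holds because $\Phi$ has values in $H$. Since $|\Phi(y)-y|\le\rho+\tau/\lambda<2\rho$, we have $z^s_i>0$ on $S_i$. Hence $z^s\in Z$.

Let $x,x',J,b$ be as in definition 2.2, and put $y=y(x)$, $y'=y(x')$ and $h=y'-y$. The vector with entries $\log(x_i'/(bx_i))$ is supported on $J$ and projects to $h$, so $h\in H_J$. The sum in definition 2.2 thus equals $-\kappa h^T(\Phi(y')-\Phi(y))$. The vector $\beta(y')-\beta(y)$ lies in $E$ and has norm at most $|\Pi h|$. By (5.2),

$$h^T(\Phi(y')-\Phi(y))\ge|h|^2-|\Pi h|^2-\eta K|h|^2\ge\tau|h|^2 .$$

This proves property 1.

Next, with $\xi=\lambda\Pi y$ we have

$$\Pi\Phi(y)=\alpha\xi+\frac\eta\lambda\,\Pi G_s(\xi)$$

for some $\alpha\ge0$. If $\xi\in\lambda B$, then $\alpha=0$. Otherwise $G_s(\xi)=G^0(\xi)$, which has nonnegative inner product with $\xi$. In both cases $|\Phi(y)|\ge(\eta/\lambda)|\Pi G_s(\xi)|$, and property 2 follows from lemma 4.4.

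Finally, by (4.1), the bit $s_{el}$ enters $\Phi$ only as the coefficient of a vector in $D_l$. The coordinates of this vector in $M_j$ vanish for $l=j$ in case A, and for $l\ne j$ in case B. This is property 3. ∎

It remains to place many paths in the network. Let $N=9L$ for an integer $L\ge2$. The nodes in $\{1\}\times\{1,\dots,L\}^{d-1}$ are called *terminals*. They consist of the root and $m=L^{d-1}-1$ other nodes. The *staircase* from a terminal $p$ to a node $a$ changes the coordinates from those of $p$ to those of $a$ in the order $1,\dots,d$. Its $i$-th leg lies on the line

$$\ell_i(p,a)=\{(a_1,\dots,a_{i-1},\,*\,,p_{i+1},\dots,p_d)\}.$$

**Definition 5.2.** A *route* is a triple $(p,a,q)$ of a terminal $p$, its origin, a node $a$, and a terminal $q\ne r$, its destination. It follows the staircase from $p$ to $a$ on red links, and then the reverse of the staircase from $q$ to $a$ on blue links. Two routes $(p,a,q)$ and $(p',a',q')$ are *compatible* if

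$$\ell_i(p,a)\ne\ell_i(p',a')\quad\text{and}\quad\ell_i(q,a)\ne\ell_i(q',a'),\qquad i=1,\dots,d.$$

Compatible routes have no link in common. The conditions for $i=1$ say exactly that their origins differ and that their destinations differ. The next count is of the kind used for switching networks by Clos (4).

**Lemma 5.3.** Consider pairwise compatible routes, none with origin $p$ and none with destination $q$, where $p$ and $q\neq r$ are terminals. For at least $3/4$ of the nodes $a$, the route $(p,a,q)$ is compatible with all of them.

*Proof.* There is no conflict for $i=1$. For $i\ge2$, the equality $\ell_i(p,a)=\ell_i(p',a')$ requires $p'$ to agree with $p$ in the coordinates $i+1,\dots,d$. At most $L^{i-1}$ of the given routes have such an origin. Each excludes a fraction $N^{-(i-1)}$ of the nodes $a$. The same holds for destinations, so the excluded fraction is at most $2\sum_{i\ge2}9^{-(i-1)}=1/4$. ∎

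In particular, there exist lists $R_1,\dots,R_m$ of pairwise compatible routes. In such a list every terminal other than the root is a destination, and exactly one terminal $v$ is not an origin.

*Proof of theorem 2.3, part 2, and theorem 2.4, part 2.* Let $\varepsilon$ be small, and take the largest $N=9L$ with $c/N>\varepsilon$. Then $m$ is of the order $\varepsilon^{-(n-t-1)}$. Suppose we have a randomized protocol of cost $C$ for the $t$-monotone functions with modulus $\theta$.

Given an input $\sigma_1,\dots,\sigma_m$ of the unique intersection problem, the parties use common random numbers to draw $R_1,\dots,R_m$ uniformly from all lists of pairwise compatible routes. Let $s$ give the state $\sigma_h$ to every link of $R_h$, $h=1,\dots,m$, and the state $o$ to all other links. By property 3 of lemma 5.1, party $j$ knows $z^s_i$ for $i\in M_j$. The parties can therefore run the protocol on $z^s$. They *accept* if its output $x$ has $\xi(x)$ in the interior of $Q_v$. This test needs no communication, since the routes are common knowledge.

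Suppose first that no $\sigma_h$ equals $o$. The active links are then exactly those on the routes, and $v$ is the only unbalanced node. By property 2 of lemma 5.1, every $\varepsilon$-equilibrium leads to acceptance. So the parties accept with probability at least $2/3$.

Suppose next that $\sigma_h=o$. Condition on all routes except $R_h$, and on the random numbers of the protocol. The links of $R_h$ have the same state as unused links. Hence $s$, and with it the output $x$, is now fixed. One destination and two origins are still available, and $v$ is the origin that $R_h$ does not use. Conditionally, $R_h$ is uniform among the routes compatible with the others. By lemma 5.3, each of the two origins has between $\frac34N^d$ and $N^d$ such routes. Each candidate therefore equals $v$ with probability at most $1/(1+\frac34)=4/7$. Since $\xi(x)$ is interior to at most one cell, the parties accept with probability at most $4/7$.

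As $4/7<2/3$, a constant number of independent repetitions solves the unique intersection problem with error at most $1/3$ and cost $O(C)$. Thus $C=\Omega(\sqrt m)$ in case A, which proves theorem 2.3. In case B we get $C=\Omega(m)$.

For theorem 2.4 we still have to arrange (5.1). If exactly one market is uncovered, $D_j$ consists of the vectors of $H$ supported on $M_j$ and that market. The dimension in (5.1) is then $n-|M_j|\ge2$.

If all markets are covered, the $D_j$ are independent subspaces of dimension $|M_j|-1$. We may merge auctioneers, since a protocol remains a protocol after merging. There are $n+1\ge6$ markets, and three cases can occur.

i) Some $M_j$ has at least three elements. Merge all other auctioneers. They hold at least three markets, because $|M_j|\le n-2$.

ii) All sets have at most two elements, and one is a singleton. Then some of the sets have a union of exactly three markets. Merge these, and merge the remaining ones.

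iii) All sets are pairs. Then $k\ge3$, and nothing is merged.

In each case the resulting auctioneers satisfy (5.1). ∎

## 6. Concluding remarks

The proof uses the correctness of the protocol only when a single node is unbalanced. For an $\varepsilon$-equilibrium $x$ of such a function, $\Pi y(x)$ lies in one set of diameter $O(\varepsilon)$, and the definition of $\Phi$ gives $y(x)-\Pi y(x)=O(\varepsilon)$. The lower bounds therefore persist if all $\varepsilon$-equilibria are known to lie within a suitable constant multiple of $\varepsilon$ of each other.

Theorem 2.3 separates the easy cases from the hard ones completely, but we have not found the exponent in every hard case. For the class $Z$ it lies between $(n-1)/2$ and $n-1$. It equals $n-1$ whenever (5.1) holds after merging auctioneers, whether or not the sets overlap. Among disjoint sets, the gap remains only for four or five goods with all markets covered. We do not claim that the exponents for $t\ge1$ are optimal.

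Closing the gap in general meets a known obstacle. Let $k\ge3$, $n=2k$ and $M_j=\{1,\dots,n\}\setminus\{2j-1,2j\}$. Consider the $O(\varepsilon^{-n})$ pairs formed by a simplex of section 3 and a table of signs at its vertices that would give it all labels. Let $Y_j$ be the set of pairs whose table is correct for markets $2j-1$ and $2j$. Auctioneer $j$ knows all these sets except $Y_j$. A common element yields an $\varepsilon$-equilibrium, and it can be found by bisection with $O(\log(1/\varepsilon))$ tests for nonempty intersection. A randomized lower bound with exponent above $n/2$ in this example would thus improve the square root bound of (18) for set disjointness, which to our knowledge is the best available.
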